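# The Optimal Additive Error of Differentially Private k-Means and k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering is a basic task in unsupervised learning, and it is often run on personal data. We study how far a differentially private algorithm must be from the optimal $k$-median ($z=1$) or $k$-means ($z=2$) cost on $n$ points in the unit ball of $\mathbb R^d$. Known algorithms with additive error about $k\sqrt d/\varepsilon$ also lose a multiplicative factor. Without such a factor, the best known error on large datasets is about $kd/\varepsilon$.

We show that the multiplicative loss is information-theoretically unnecessary. For every $d\ge2$, the optimal additive error under $(\varepsilon,\delta)$-differential privacy is
$$k^{-z/d}\min\Big\{n,\ \tfrac k\varepsilon\sqrt{d\min\{d,\ln(1/\delta)\}}\Big\},$$
up to a factor polylogarithmic in $k$ and $d$ alone. For $d\ge 2z$ we also obtain the minimax excess population risk, up to logarithmic factors. The main tool is a new selection mechanism, which finds near-global minimizers of non-convex losses that depend on each record through a few inner products.

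## 1 Introduction

Summarizing a dataset by a few representative points is among the most studied problems in private data analysis. Let $B$ be the Euclidean unit ball of $\mathbb R^d$. For centers $C=(c_1,\dots,c_k)$ and a dataset $D=(x_1,\dots,x_n)\in B^n$, write
$$\ell_C(x)=\min_j\|x-c_j\|^z,\qquad \mathrm{cost}_D(C)=\sum_i\ell_C(x_i),\qquad \mathrm{OPT}(D)=\min_C\mathrm{cost}_D(C).$$
The case $z=1$ is $k$-median and the case $z=2$ is $k$-means.

Guarantees for private clustering usually have a multiplicative and an additive part. A long line of work has brought the additive part down to $\tilde O(k\sqrt d/\varepsilon)$ for constant multiplicative factors, and in high dimension this is essentially optimal [SK18, GKM20, NCX21, DHS24]. Ghazi, Kumar and Manurangsi [GKM20] asked how small the additive part can be when the multiplicative part is as good as it is without privacy. We study the information-theoretic form of this question, in which the multiplicative factor is exactly one.

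This is the form that matters for learning. A factor $1+\alpha$ costs $\alpha\cdot\mathrm{OPT}(D)$, which typically grows linearly in $n$, so the resulting bound on the excess risk does not tend to zero. The exponential mechanism over a fine grid has no multiplicative loss, but its error is $\tilde O(kd/\varepsilon)$ [MT07, GLM+10]. To our knowledge, nothing better was known for large $n$.

General results on private optimization do not close the gap between $k\sqrt d$ and $kd$. Approximate differential privacy improves $d$ to $\sqrt d$ for convex Lipschitz losses [BST14], but it gives no such improvement for general non-convex Lipschitz losses [SU17, GLOT23]. Clustering objectives are non-convex and can have exponentially many optima. We show that they admit the improvement nonetheless.

### 1.1 Our Results

Define the optimal additive error as
$$\mathrm{Err}(n)=\inf_{\mathcal A}\ \sup_{D\in B^n}\ \big(\mathbb E[\mathrm{cost}_D(\mathcal A(D))]-\mathrm{OPT}(D)\big),$$
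where $\mathcal A$ ranges over $(\varepsilon,\delta)$-differentially private algorithms that output $k$ centers. Let $d_\delta=\min\{d,\ln(1/\delta)\}$, with $d_0=d$. All implied constants are absolute.

**Theorem 1.1 (Additive error).** Let $z\in\{1,2\}$, $d\ge2$, $n\ge k\ge2$, $\varepsilon\in(0,1]$ and $0\le\delta\le n^{-2}$. Put
$$\Psi=k^{-z/d}\min\Big\{n,\ \frac{k\sqrt{d\,d_\delta}}{\varepsilon}\Big\}.$$
Then $\mathrm{Err}(n)=\Omega(\Psi)$ and $\mathrm{Err}(n)=O(\Psi\log^3(kd))$.

The gap between the two bounds does not depend on $n$, $\varepsilon$ or $\delta$. In high dimension, the theorem improves on the exponential mechanism by a factor of about $\sqrt d$. In low dimension, the error is sublinear in $k$. For example, $k$-means in the plane can be solved with error $O(\log^3(k)/\varepsilon)$ under pure differential privacy.

Next, let $\mathrm{Risk}(n)$ be the minimax value of $\mathbb E[\ell_{\mathcal A(D)}(X)]-\min_C\mathbb E[\ell_C(X)]$ over $(\varepsilon,\delta)$-differentially private algorithms. Here $X$ and the $n$ records of $D$ are independent draws from an unknown distribution on $B$.

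**Theorem 1.2 (Excess risk).** Let $z\in\{1,2\}$, $d\ge2z$, $n\ge k\ge3$, $\varepsilon\in(0,1]$ and $0\le\delta\le(12n)^{-2}$. Up to a factor $O(\log^3(nd))$,
$$\mathrm{Risk}(n)\asymp k^{-z/d}\min\Big\{1,\ \sqrt{\frac kn}+\frac{k\sqrt{d\,d_\delta}}{\varepsilon n}\Big\}.$$

The high-dimensional algorithm applies beyond clustering.

**Theorem 1.3 (Multi-index losses).** Let $d\ge2$, $k\ge1$ and $\varepsilon,\delta\in(0,1]$. Suppose each record consists of a point $x\in B$ and a function $\phi:\mathbb R^k\to\mathbb R$ that is 1-Lipschitz in the $\ell_\infty$ norm. There is an $(\varepsilon,\delta)$-differentially private algorithm that minimizes $\sum_i\phi_i(\langle c_1,x_i\rangle,\dots,\langle c_k,x_i\rangle)$ over $C\in B^k$ with expected additive error
$$O\Big(\frac{k\sqrt{d\log(kd/\delta)}\,\log^2(kd)}{\varepsilon}\Big).$$

No convexity or smoothness is assumed. For $k=1$, this says that non-convex generalized linear losses can be globally minimized at the convex rate of [BST14], up to logarithmic factors.

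Our algorithms are not computationally efficient. This is to be expected: repeating every record makes an error independent of $n$ negligible, and exact $k$-means is NP-hard [ADHP09]. We do not determine the exact logarithmic factors, and Theorem 1.2 does not cover $k$-means in dimensions below four.

### 1.2 Techniques

**Upper bound for pure privacy:** We descend through finer and finer subsets of the solution space, scoring each subset by the best solution it contains. Once the remaining loss functions are within $r$ of each other, one record moves all scores by the same amount up to $O(r)$. The next choice can then be made at inverse temperature about $\varepsilon/r$. The error at scale $r$ is about $r/\varepsilon$ times the metric entropy at that scale, and this product is largest at $r\approx k^{-z/d}$.

**Upper bound for approximate privacy:** In high dimension the first step of this descent is already too costly, since locating $k$ centers to constant accuracy takes $kd$ bits. However, a record sees a solution $w$ only through $k$ inner products. A noisy copy $y=w+N(0,\sigma^2I)$ may be far from $w$ in norm, yet it predicts any $k$ fixed inner products to accuracy about $\sigma\sqrt{\log k}$. If such a copy were public, an inverse temperature near $\varepsilon/\sigma$ would be safe.

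The difficulty is to produce the copy before choosing $w$. We draw a short sequence of Gaussian linear perturbations of the objective. Each is tilted according to the value of the remaining problem, and the inverse temperature doubles at every step. A Gaussian shift identity shows that each perturbation, after rescaling, behaves like a noisy copy of the eventual output. Each step therefore makes the next one safe.

**Lower bound:** We place independent one-center instances in well-separated balls of radius about $k^{-1/d}$. Moving a center from one ball to another never pays, so the errors add up. A fingerprinting argument handles each ball.

## 2 Preliminaries

Let $\Pi$ denote Euclidean projection onto $B$. Projecting the centers never increases the cost, so we take $C\in B^k$. For $x\in B$ we have $0\le\ell_C(x)\le4$ and
$$|\ell_C(x)-\ell_{C'}(x)|\le4\max_j\|c_j-c_j'\|. \tag{1}$$
A $\rho$-separated subset of a ball of radius $R$ in $\mathbb R^d$ has at most $(1+2R/\rho)^d$ points. In particular, for $\rho\le1$ the ball $B$ has a $\rho$-net of size at most $(3/\rho)^d$.

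**Lemma 2.1 (Schoenberg [Sch38]).** For $z\in\{1,2\}$ there is a map $\psi$ from $\mathbb R^d$ to a Hilbert space with $\psi(0)=0$ and $\|\psi(x)-\psi(y)\|^2=\|x-y\|^z$.

### 2.1 Differential Privacy

Two datasets of size $n$ are *neighbors* if they differ in one record.

**Definition 2.2 ([DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. When $\delta=0$ we write $\varepsilon$-DP.

Besides post-processing and basic composition, we use three standard facts.

- **Privacy loss.** Suppose that for every ordered pair of neighbors, the output densities $p,p'$ satisfy $\Pr_{o\sim p}[\ln(p(o)/p'(o))>\varepsilon]\le\delta$. Then the algorithm is $(\varepsilon,\delta)$-DP.
- **Group privacy.** For datasets that differ in at most $t$ records, the defining inequality holds with parameters $(t\varepsilon,\,te^{t\varepsilon}\delta)$.
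- **Exponential weights.** If one of $N$ options is chosen with probability proportional to $e^{-b\cdot\text{score}}$, its expected score exceeds the minimum by at most $(\ln N)/b$.

## 3 Additional Related Work

**Clustering without privacy:** Bartlett, Linder and Lugosi [BLL98] proved an excess risk lower bound of order $k^{-2/d}\sqrt{k/n}$ for $k$-means. Dimension-free upper bounds of $\tilde O(\sqrt{k/n})$ appear in [FMN16, BLST23], and the recent paper [Opt26] determines the minimax rate for $k$-means in every dimension. The new part of Theorem 1.2 is the privacy term.

**Private optimization:** Linear perturbation of the objective goes back to [CMS11], and Neel et al. [NRVW20] analyzed it for non-convex losses. Gopi, Lee and Liu [GLL22] showed that a regularized exponential mechanism is private at low temperature, using convexity to obtain concentration. Our mechanism obtains the concentration it needs without convexity.

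**Hierarchical mechanisms:** Private algorithms built on nested partitions of the data space are used for clustering and for Wasserstein estimation [CEL+22, HVZ23, FMST24]. Lemma 5.5 applies this technique to the solution space. It combines it with the bounded-range view of the exponential mechanism [DR19] and with shrinking domains, as in [FKT20].

**Other techniques:** The recursion (3) below is the one associated with Ruelle's probability cascades and the Parisi formula [Rue87, Pan13]. Concentrating a measure by Gaussian linear tilts is the idea of stochastic localization [Eld13]. Shift arguments related to Lemma 4.3 appear in work on the Wills functional and on concentration of the score [Vit96, AC23]. Our lower bound uses fingerprinting [BUV14, DSS+15] and the group privacy argument of [SU16]. A lower bound for high-dimensional private $k$-means appears in [NCX21].

## 4 Private Selection with Gaussian Cascades

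For a finite nonempty set of vectors $A=-A$, define the seminorm $\|v\|_A=\max_{a\in A}\langle a,v\rangle$. This section proves the following theorem. Its error grows roughly like $\sqrt{\ln N}$, whereas the error of the exponential mechanism grows like $\ln N$.

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1]$, $N\ge3$, $K\ge2$ and $R>0$. Let $\mathcal W$ be a list of at most $N$ vectors of norm at most $R$ in a Euclidean space, with repetitions allowed. Let each dataset $D$ define a score $F_D:\mathcal W\to\mathbb R$. Suppose that for all neighbors $D,D'$ there is a set $A=-A$ of at most $K$ vectors of norm at most 1 such that $h=F_{D'}-F_D$ satisfies
$$|h(w)-h(w')|\le\|w-w'\|_A+\eta\quad\text{for all }w,w'\in\mathcal W,\qquad\text{where }\eta=\frac{2R}{\sqrt{\ln N}}. \tag{2}$$
Put $T=\lceil\frac12\log_2\ln N\rceil$ and $L=\ln(2TK/\delta)$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP, and its output $\hat w$ satisfies
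$$\mathbb E[F_D(\hat w)]-\min_wF_D(w)\le\frac{12R}{\varepsilon}\sqrt{T^3L\ln N}.$$

The set $A$ is used only in the analysis.

### 4.1 The Mechanism

Set
$$\tau=\frac{6T\sqrt{2L}}{\varepsilon},\qquad \beta=\frac1{\tau R}\sqrt{\frac{2\ln N}{T}},\qquad \beta_t=2^{t-T-1}\beta\quad(1\le t\le T+1).$$
Let $\gamma=N(0,\tau^2I)$. We identify a vector $g$ with the function $w\mapsto\langle g,w\rangle$. For $u:\mathcal W\to\mathbb R$, define the soft maxima
$$M_T(u)=\frac1\beta\ln\Big(\frac1{|\mathcal W|}\sum_we^{\beta u(w)}\Big),\qquad M_{t-1}(u)=\frac1{\beta_t}\ln\mathbb E_{g\sim\gamma}\big[e^{\beta_tM_t(u+g)}\big]\quad(1\le t\le T). \tag{3}$$
By downward induction, $|M_t(u+g)-M_t(u)|\le R\|g\|$. Hence all the expectations below are finite.

> **Algorithm 1 (Gaussian cascade).**
> 1. Set $u_0=-F_D$.
> 2. For $t=1,\dots,T$, draw $g_t$ with density $\exp\big(\beta_t[M_t(u_{t-1}+g)-M_{t-1}(u_{t-1})]\big)$ relative to $\gamma$, and set $u_t=u_{t-1}+g_t$.
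> 3. Output $\hat w$, drawn with density $\exp\big(\beta[u_T(w)-M_T(u_T)]\big)$ relative to the uniform distribution on $\mathcal W$.

These are probability densities by (3). We call $(g_1,\dots,g_T,\hat w)$ the *transcript*.

**Lemma 4.2.** Let $0\le t\le T$ and $0<b\le\beta_{t+1}$.

(a) $M_t$ is monotone and convex, and $M_t(u+c)=M_t(u)+c$ for every constant $c$.

(b) For any finite family of functions $v_i$, we have $e^{bM_t(\max_iv_i)}\le\sum_ie^{bM_t(v_i)}$.

(c) For every value of $g_1,\dots,g_t$ and every $f:\mathcal W\to\mathbb R$,
$$\mathbb E\big[e^{bf(\hat w)}\mid g_1,\dots,g_t\big]\le e^{b[M_t(u_t+f)-M_t(u_t)]}.$$

*Proof.* The map $X\mapsto b^{-1}\ln\mathbb Ee^{bX}$ has the three properties in (a), and they are preserved by the recursion.

It suffices to prove (b) and (c) for $b=\beta_{t+1}$. Smaller values of $b$ then follow from the subadditivity and the concavity, respectively, of $x\mapsto x^{b/\beta_{t+1}}$. For $t=T$, part (b) holds because a maximum of exponentials is at most their sum, and (c) is an equality.

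Suppose both hold at level $t$, and use them with $b=\beta_t$. Applying (b) to the functions $v_i+g$ and averaging over $g\sim\gamma$ gives (b) at level $t-1$. Averaging (c) over the conditional law of $g_t$ gives
$$\mathbb E\big[e^{\beta_tf(\hat w)}\mid g_1,\dots,g_{t-1}\big]\le\mathbb E_{g\sim\gamma}\,e^{\beta_t[M_t(u_{t-1}+g+f)-M_{t-1}(u_{t-1})]}=e^{\beta_t[M_{t-1}(u_{t-1}+f)-M_{t-1}(u_{t-1})]},$$
which is (c) at level $t-1$. ∎

### 4.2 Privacy

The next lemma shows that a rescaling of $g_t$ predicts the output in any fixed set of directions. It holds for every score function.

**Lemma 4.3.** Let $A=-A$ consist of at most $K$ vectors of norm at most 1. For $1\le t\le T$, let $y_t=g_t/(\beta_t\tau^2)$ and $f_t(w)=\|w-y_t\|_A$. Then for every $s>0$,
$$\mathbb E\,e^{\beta_tsf_t(\hat w)}\le\mathbb E\,e^{\beta_t[M_t(u_t+sf_t)-M_t(u_t)]}\le Ke^{s^2/(2\tau^2)}.$$

*Proof.* The function $f_t$ is determined by $g_t$, so the first inequality follows from Lemma 4.2(c).

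For the second, note that $u_t+sf_t=\max_{a\in A}(u_t+sa-s\langle a,y_t\rangle)$. By Lemma 4.2(a) and (b),
$$e^{\beta_t[M_t(u_t+sf_t)-M_t(u_t)]}\le\sum_{a\in A}e^{\beta_t[M_t(u_t+sa)-M_t(u_t)]-\langle sa,g_t\rangle/\tau^2}.$$
Fix $a$ and put $v=sa$. Given $g_1,\dots,g_{t-1}$, the corresponding summand has expectation
$$e^{-\beta_tM_{t-1}(u_{t-1})}\ \mathbb E_{g\sim\gamma}\Big[e^{\beta_tM_t(u_{t-1}+g+v)}\,e^{-\langle v,g\rangle/\tau^2}\Big].$$
The Gaussian density satisfies $\gamma(g)e^{-\langle v,g\rangle/\tau^2}=\gamma(g+v)e^{\|v\|^2/(2\tau^2)}$. After the substitution $g'=g+v$, (3) shows that the last display equals $e^{\|v\|^2/(2\tau^2)}$. Summing over $a$ completes the proof. ∎

*Proof of privacy in Theorem 4.1.* Fix neighbors $D,D'$, with $h$ and $A$ as in (2). Let $p,p'$ be the densities of the transcript under $D$ and $D'$. For a fixed transcript, replacing $D$ by $D'$ replaces each $u_t$ by $u_t-h$.

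Define $m_t=M_t(u_t)-M_t(u_t-h)$ for $0\le t\le T$, and put $m_{T+1}=h(\hat w)$ and $\beta_0=0$. Summation by parts gives
$$\ln\frac p{p'}=\sum_{t=1}^{T+1}\beta_t(m_t-m_{t-1})=\sum_{t=0}^T(\beta_{t+1}-\beta_t)\big(h(\hat w)-m_t\big). \tag{4}$$
By Lemma 4.2(a),
$$h(\hat w)-m_t=M_t\big(u_t+h(\hat w)-h\big)-M_t(u_t).$$
For $t=0$, this is at most $2R+\eta$ by (2).

For $t\ge1$, (2) and the triangle inequality give $h(\hat w)-h(w)\le\eta+f_t(\hat w)+f_t(w)$ for all $w$. Let $s=\tau\sqrt{2L}$, which is at least 1. Monotonicity and then convexity of $M_t$ give
$$h(\hat w)-m_t\le\eta+f_t(\hat w)+\tfrac1s\big[M_t(u_t+sf_t)-M_t(u_t)\big].$$

Now draw the transcript from $p$. By Lemma 4.3 and Markov's inequality, each of the $2T$ variables
$$\beta_tsf_t(\hat w),\qquad\beta_t[M_t(u_t+sf_t)-M_t(u_t)]\qquad(1\le t\le T)$$
exceeds $2L$ with probability at most $Ke^{L-2L}=\delta/(2T)$. We have $\beta_{t+1}-\beta_t=\beta_t$ for $t\ge1$. So with probability at least $1-\delta$, (4) yields
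$$\ln\frac p{p'}\le2R\beta_1+\beta\eta+\frac{4TL}{s}.$$
The last term equals $\varepsilon/3$. Since $T,L\ge1$, we have $\beta\le\varepsilon\sqrt{\ln N}/(6R)$, and so $\beta\eta\le\varepsilon/3$. Since $2^T\ge\sqrt{\ln N}$, we also have $2R\beta_1\le\varepsilon/3$. Thus the whole transcript is $(\varepsilon,\delta)$-DP. ∎

### 4.3 Utility

*Proof of the error bound in Theorem 4.1.* Let $\lambda_1,\dots,\lambda_{T+1}$ be the logarithms of the densities in Algorithm 1, evaluated at the sampled values. Each $\mathbb E\lambda_t$ is an average of KL divergences and so is nonnegative. The sum $\Lambda=\sum_t\mathbb E\lambda_t$ is the KL divergence of the transcript from $Q=\gamma^{\otimes T}\otimes\mathrm{Unif}(\mathcal W)$.

Put $\theta=g_1+\dots+g_T$. The sum $\sum_t\lambda_t/\beta_t$ telescopes to $u_T(\hat w)-M_0(u_0)$. Since $\beta_t\le\beta$,
$$\Lambda/\beta\le\mathbb E\langle\theta,\hat w\rangle-\mathbb EF_D(\hat w)-M_0(-F_D).$$
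The Donsker–Varadhan inequality gives
$$\beta\,\mathbb E\langle\theta,\hat w\rangle\le\Lambda+\ln\mathbb E_Q\,e^{\beta\langle\theta,\hat w\rangle}\le\Lambda+\tfrac12\beta^2T\tau^2R^2.$$
Finally, $M_t(u)\ge u(w)-(\ln N)/\beta$ for all $u$, $w$ and $t$. This is immediate for $t=T$, and it passes from $t$ to $t-1$ by Jensen's inequality. Combining the three inequalities,
$$\mathbb EF_D(\hat w)-\min F_D\le\frac{\ln N}\beta+\frac{\beta T\tau^2R^2}2=\tau R\sqrt{2T\ln N}=\frac{12R}\varepsilon\sqrt{T^3L\ln N}.\qquad∎$$

## 5 The Additive Error of Private Clustering

We first prove the lower bound in Theorem 1.1. We then give two algorithms that together match it.

### 5.1 Lower Bound

**Theorem 5.1.** Under the assumptions of Theorem 1.1, $\mathrm{Err}(n)=\Omega(\Psi)$.

Let $\sigma=k^{-1/d}/12$. Fewer than $k$ balls of radius $6\sigma$ cannot cover $\frac12B$, by volume. So we can greedily choose $p_1,\dots,p_k\in\frac12B$ at pairwise distances at least $6\sigma$. The open balls $U_j$ of radius $3\sigma$ around these points are disjoint.

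Given centers $C$, counted with multiplicity, define $\hat c_j\in B$ as follows. If $U_j$ contains exactly one center $c$, let $\hat c_j=\Pi((c-p_j)/\sigma)$. Otherwise let $\hat c_j=0$.

**Lemma 5.2.** For every $C$ and all probability measures $\nu_1,\dots,\nu_k$ on $B$,
$$\sum_j\int\ell_C(p_j+\sigma y)\,d\nu_j(y)\ge\sigma^z\sum_j\int\|y-\hat c_j\|^z\,d\nu_j(y).$$

*Proof.* Every center outside $U_j$ is at distance at least $2\sigma\ge\sigma\|y-\hat c_j\|$ from $p_j+\sigma y$. Also, $\Pi$ does not increase distances to points of $B$. So if $U_j$ contains exactly one center, the $j$th term on the left is at least the $j$th term on the right.

Suppose $q$ of the balls contain no center. They contribute at least $q(2\sigma)^z\ge2q\sigma^z$ on the left. At most $q$ balls contain two or more centers. The balls of these two kinds therefore contribute at most $2q\sigma^z$ on the right. ∎

**Lemma 5.3 (One center).** Let $S\ge1$ be an integer, $\varepsilon\in(0,1]$ and $0\le\delta\le(2S)^{-2}$. There are an integer $1\le s\le S$ and a random dataset in $B^s$ on which every $(\varepsilon,\delta)$-DP algorithm that outputs one center $\hat c\in B$ has expected additive error $\Omega(\min\{S,\sqrt{d\,d_\delta}/\varepsilon\})$.

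*Proof.* Let $\kappa=10^{-6}$.

*Case 1: $d_\delta\le1/\kappa$.* Then either $d$ or $S$ is bounded by an absolute constant, so a bound of $\Omega(\min\{S,1/\varepsilon\})$ suffices.

Take $s=\min\{S,\lfloor1/\varepsilon\rfloor\}$ copies of $\xi e_1$, where $\xi$ is a uniform sign. The optimal cost is zero. Let
$$q_+=\Pr[\langle\hat c,e_1\rangle\le0\mid\xi=1],\qquad q_-=\Pr[\langle\hat c,e_1\rangle>0\mid\xi=-1].$$
Group privacy gives $1-q_-\le eq_++es\delta\le eq_++0.7$, so $q_++q_-\ge0.1$. Each of the two events forces cost at least $s$. The expected error is thus at least $s/20$.

*Case 2: $d_\delta>1/\kappa$.* Put
$$\lambda=\kappa d_\delta,\qquad t=\min\{S,\lfloor\lambda/\varepsilon\rfloor\},\qquad m=\min\{\lfloor S/t\rfloor,\lfloor\sqrt{d/d_\delta}\rfloor\},\qquad s=mt.$$
Then $\lambda,t,m\ge1$. If $m=\lfloor S/t\rfloor$, then $s\ge S/2$. Otherwise $t<S$, and so $s\ge\kappa\sqrt{d\,d_\delta}/(4\varepsilon)$. It therefore suffices to prove that the error is $\Omega(s)$.

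Let $\mu,g_1,\dots,g_m$ be independent $N(0,I/d)$ vectors. The dataset consists of $t$ copies of each point $y_i=\Pi(\mu+g_i/8)$. For $g\sim N(0,I/d)$ we will use
$$\mathbb E\big|\|g\|-1\big|\le\mathbb E\big|\|g\|^2-1\big|\le\sqrt{2/d}.$$

The centered Gaussian vector $\sum_ig_i-\mu/8$ is uncorrelated with every $\mu+g_j/8$. It is therefore independent of the dataset, and so
$$\mathbb E\langle\hat c,\mu\rangle=8\sum_i\mathbb E\langle\hat c,g_i\rangle. \tag{5}$$
Rebuilding the dataset with an independent copy of $g_i$ changes $t$ records, and it makes the output independent of $g_i$. Apply group privacy conditionally on all the Gaussian vectors, and then average. For $v>0$ this gives
$$\Pr[\langle\hat c,g_i\rangle>v]\le\min\{1,e^{\lambda-dv^2/2}\}+te^\lambda\delta.$$
Integrate over $v\in[0,1]$, and bound the contribution of $v>1$ by $\mathbb E(\|g_i\|-1)_+$. We obtain
$$\mathbb E\langle\hat c,g_i\rangle\le\sqrt{\frac{2\lambda}d}+\sqrt{\frac\pi{2d}}+te^\lambda\delta+\sqrt{\frac2d}\le5\sqrt{\frac\lambda d}+te^\lambda\delta.$$
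Now $m\sqrt{\lambda/d}\le\sqrt\kappa$ and $mte^\lambda\delta\le\delta^{1/2-\kappa}\le e^{-1/(4\kappa)}$. Hence (5) gives $\mathbb E\langle\hat c,\mu\rangle\le1/4$.

Let $\bar\mu=\mu/\|\mu\|$. Then
$$\|\bar\mu-\hat c\|\ge1-\langle\hat c,\mu\rangle-\|\mu-\bar\mu\|,\qquad\|y_i-\bar\mu\|\le\|\mu-\bar\mu\|+\|g_i\|/8.$$
Since $d>10^6$, it follows that
$$\mathbb E\|y_i-\hat c\|\ge1-\tfrac14-\tfrac18-2\sqrt{2/d}\ge\tfrac12.$$
For both values of $z$, the expected cost of $\hat c$ is therefore at least $s/4$. The center $\Pi\mu$ has expected cost at most $s/8$. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.3 with $S=\lfloor n/k\rfloor\le n/2$, and let $Y^1,\dots,Y^{k-1}$ be independent copies of its dataset. Form $D$ from the blocks $p_j+\sigma Y^j$ and from $n-(k-1)s\ge s$ copies of $p_k$.

Then $\mathrm{OPT}(D)$ is at most $\sigma^z$ times the sum of the optimal one-center costs of the $Y^j$. Apply Lemma 5.2 with $\nu_j$ the empirical measure of $Y^j$ for $j<k$, and with $\nu_k$ the point mass at 0. It shows that the additive error on $D$ is at least $\sigma^z$ times the sum, over $j<k$, of the additive errors of $\hat c_j$ on $Y^j$.

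When the other blocks are fixed, the map $Y^j\mapsto\hat c_j$ is $(\varepsilon,\delta)$-DP. The expected error is therefore $\Omega\big((k-1)\sigma^z\min\{S,\sqrt{d\,d_\delta}/\varepsilon\}\big)=\Omega(\Psi)$. ∎

### 5.2 An $\varepsilon$-DP Clustering Algorithm

**Theorem 5.4.** Let $d,k\ge2$. There is an $\varepsilon$-DP algorithm whose expected additive error is $O(k^{1-z/d}(d+\log k)/\varepsilon)$ if $d>z$, and $O(\log^3(k)/\varepsilon)$ if $d=z=2$.

Together with Theorem 5.1 and the trivial bound in Section 5.4, this is tight up to a constant factor for $\delta=0$ whenever $d>\max\{z,\ln k\}$.

We measure the distance between two solutions by $\sup_x|\ell_C(x)-\ell_{C'}(x)|$. The first lemma holds for an arbitrary loss.

**Lemma 5.5 (Refinement).** Let $\mathcal S_0$ be a set of solutions of diameter at most $r_0$. Suppose that for each $j\ge1$ it is covered by at most $e^{H_j}$ sets of diameter at most $r_j=2^{-j}r_0$, where $H_j>0$. If $\Sigma=\sum_{j\ge1}\sqrt{r_jH_j}$ is finite, then some $\varepsilon$-DP algorithm has expected cost at most $\inf_{\mathcal S_0}\mathrm{cost}_D+5\Sigma^2/\varepsilon$.

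*Proof.* Let $\varepsilon_j=\varepsilon\sqrt{r_jH_j}/\Sigma$ and $b_j=\varepsilon_j/(2r_{j-1})$. At step $j$, the options are the nonempty intersections $\mathcal S$ of $\mathcal S_{j-1}$ with the sets of the $j$th cover. Choose $\mathcal S_j$ among them with probability proportional to $\exp(-b_j\inf_{\mathcal S}\mathrm{cost}_D)$. Stop once $nr_j\le\Sigma^2/\varepsilon$, and output a predetermined element of $\mathcal S_j$.

For neighbors $D,D'$, the values of $\mathrm{cost}_{D'}-\mathrm{cost}_D$ on $\mathcal S_{j-1}$ lie in a closed interval of length $2r_{j-1}$. The changes in all the scores lie in the same interval. So step $j$ is $\varepsilon_j$-DP, and the algorithm is $\varepsilon$-DP.

Step $j$ raises the best remaining cost by at most $H_j/b_j=4r_jH_j/\varepsilon_j$ in expectation. These terms sum to at most $4\Sigma^2/\varepsilon$. The final choice adds at most $\Sigma^2/\varepsilon$. ∎

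**Lemma 5.6 (Entropy).** For $0<r\le4$, the set $B^k$ is covered by at most $e^{H(r)}$ sets of diameter at most $r$, where
$$H(r)=m(r)\,d\ln(48/r),\qquad m(r)=\min\{k,(72/r)^{d/z}\}.$$

*Proof.* We first show that every $C$ has a subset $C'$ of at most $m(r)$ centers with $\ell_C\le\ell_{C'}\le\ell_C+r/4$ on $B$. For $z=1$, take a maximal $(r/4)$-separated subset of $C$.

For $z=2$ we adapt Dudley's approximation of convex bodies [Dud74]. Let $\pi(x)$ be a center nearest to $x$, and let $\rho=\sqrt{r/2}$. Choose a maximal $\rho$-separated subset $\{x_i+\pi(x_i)\}$ of $\{x+\pi(x):x\in B\}\subseteq2B$. It has at most $(6/\rho)^d=(72/r)^{d/2}$ elements. Let $C'=\{\pi(x_i)\}$.

Given $x\in B$, pick $i$ such that $v=x-x_i$ and $v'=\pi(x)-\pi(x_i)$ satisfy $\|v+v'\|\le\rho$. Then
$$\|x-\pi(x_i)\|^2-\|x-\pi(x)\|^2=\|x_i-\pi(x_i)\|^2-\|x_i-\pi(x)\|^2+2\langle v,v'\rangle\le\tfrac12\|v+v'\|^2\le r/4.$$

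In both cases, round $C'$ to an $(r/16)$-net of $B$. By (1), this changes the loss by at most $r/4$. So every $\ell_C$ is within $r/2$ of one of at most $(48/r)^{d\,m(r)}$ functions. ∎

*Proof of Theorem 5.4.* Apply Lemma 5.5 with $r_0=4$ and $H_j=H(r_j)$. Let $r_*=72k^{-z/d}$. Then
$$rH(r)\le kr_*\cdot\min\Big\{\frac r{r_*},\Big(\frac{r_*}r\Big)^{d/z-1}\Big\}\cdot\Big(z\ln k+d\max\Big\{0,\ln\frac{r_*}r\Big\}\Big). \tag{6}$$
The scales $r_j\le r_*$ contribute $O(\sqrt{kr_*(d+\ln k)})$ to $\Sigma$.

If $d>z$, then $d/z-1\ge1/2$. The remaining terms are then bounded by a geometric series with sum $O(\sqrt{kr_*\ln k})$. If $d=z=2$, there are $O(\log k)$ remaining terms, each of size $O(\sqrt{\ln k})$. Squaring $\Sigma$ gives both bounds. ∎

### 5.3 An $(\varepsilon,\delta)$-DP Clustering Algorithm

**Theorem 5.7.** Let $d\ge2$, $k\ge1$ and $\varepsilon,\delta\in(0,1]$. Let $\ell_C(x)$ be any loss, defined for $C\in B^k$ and records $x$ in any domain, that satisfies (1). Suppose there are maps $a$ and $\varphi$ into a Hilbert space, with $\|a(x)\|\le3$ and $\|\varphi(c)\|\le\sqrt2$, such that
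$$|\ell_C(x)-\ell_{C'}(x)|\le\max_j|\langle a(x),\varphi(c_j)-\varphi(c_j')\rangle|. \tag{7}$$
Then some $(\varepsilon,\delta)$-DP algorithm has expected additive error $O\big(k\sqrt{d\log(kd/\delta)}\log^2(kd)/\varepsilon\big)$.

Both clustering losses satisfy (7). With $\psi$ from Lemma 2.1, take
$$a(x)=(-2\psi(x),1),\qquad\varphi(c)=(\psi(c),\|c\|^z).$$
Then $\ell_C(x)=\|x\|^z+\min_j\langle a(x),\varphi(c_j)\rangle$. Theorem 1.3 is the special case in which $\varphi(c)=c$ and $a$ maps the record $(x,\phi)$ to $x$.

*Proof.* Let $G$ be a $(1/d)$-net of $B$ of size at most $(3d)^d$. For $C\in G^k$, define
$$\mathcal S(C)=\{C'\in B^k:\max_j\|c_j'-c_j\|\le1/d\},\qquad F_D(C)=\min_{\mathcal S(C)}\mathrm{cost}_D.$$
These cells cover $B^k$, so $\min F_D=\mathrm{OPT}(D)$. The algorithm selects a cell and then refines within it.

*Selecting a cell.* Represent $C\in G^k$ by the vector $w(C)=6(\varphi(c_1),\dots,\varphi(c_k))$. Project each $a(x)$ onto the span of $\varphi(G)$. This preserves (7) on $G^k$ and lets us work in finite dimension. We take $R=\sqrt{72k}$, $N=(3d)^{kd}$ and $K=4k$.

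Let $D'$ be obtained from $D$ by replacing $x$ with $x'$. Let $A$ consist of the vectors that equal $\pm a(x)/3$ or $\pm a(x')/3$ in one of the $k$ blocks and vanish in the others. By (7), the function $h_0(C)=\ell_C(x')-\ell_C(x)$ satisfies
$$|h_0(C)-h_0(C')|\le\|w(C)-w(C')\|_A\qquad(C,C'\in G^k).$$
By (1), $\mathrm{cost}_{D'}-\mathrm{cost}_D$ is within $8/d$ of $h_0(C)$ throughout $\mathcal S(C)$. Hence so is $F_{D'}(C)-F_D(C)$. Since $\ln(3d)\le d$ for $d\ge2$,
$$\frac{16}d\le\frac{2\sqrt{72}}{\sqrt{d\ln(3d)}}=\frac{2R}{\sqrt{\ln N}},$$
and so (2) holds.

Run Algorithm 1 with parameters $(\varepsilon/2,\delta)$ to obtain $\hat C$. Here $T=O(\log(kd))$ and $R\sqrt{\ln N}=O(k\sqrt{d\log d})$. By Theorem 4.1, $\mathbb EF_D(\hat C)-\mathrm{OPT}(D)$ is within the claimed bound.

*Refining the cell.* Apply Lemma 5.5 to $\mathcal S(\hat C)$ with budget $\varepsilon/2$. By (1), we may take $r_0=8/d$ and $H_j=kd\ln(3\cdot2^j)$. Then $\Sigma^2=O(k)$, so this stage adds error $O(k/\varepsilon)$. Privacy follows by composition. ∎

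### 5.4 Combining the Bounds

*Proof of Theorem 1.1.* The lower bound is Theorem 5.1.

There is a fixed set of $k$ centers within distance $3k^{-1/d}$ of every point of $B$. Outputting it is private and has error at most $9nk^{-z/d}$. This matches the first term of $\Psi$.

For the second term, use Theorem 5.4 if $d_\delta=d$ or $d\le\ln k$. In the remaining case, $d_\delta=\ln(1/\delta)\ge1$ and $k^{-z/d}\ge e^{-2}$. Then $\log(kd/\delta)=O(d_\delta\log(kd))$, and Theorem 5.7 gives the bound. ∎

## References

[AC23] J. Altschuler, S. Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. Preprint, 2023.

[ADHP09] D. Aloise, A. Deshpande, P. Hansen, P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 2009.

[BLL98] P. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory*, 1998.

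[BLST23] M. S. Bucarelli, M. F. Larsen, C. Schwiegelshohn, M. B. Toftrup. On generalization bounds for projective clustering. *NeurIPS*, 2023.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[CEL+22] V. Cohen-Addad, A. Epasto, S. Lattanzi, et al. Scalable differentially private clustering via hierarchically separated trees. *KDD*, 2022.

[CMS11] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[DHS24] M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. *ICML*, 2024.

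[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DR19] D. Durfee, R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. *NeurIPS*, 2019.

[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.

[FMN16] C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.*, 2016.

[FMST24] V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

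[GKM20] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. *NeurIPS*, 2020.

[GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[GLOT23] A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: second-order stationary points and excess risks. *NeurIPS*, 2023.

[HVZ23] Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. *COLT*, 2023.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[NCX21] H. Nguyen, A. Chaturvedi, E. Xu. Differentially private k-means via exponential mechanism and max cover. *AAAI*, 2021.

[NRVW20] S. Neel, A. Roth, G. Vietri, Z. S. Wu. Oracle efficient private non-convex optimization. *ICML*, 2020.

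[Opt26] Optimal rates for learning k-means. arXiv:2612.45100.

[Pan13] D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[Rue87] D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.

[Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

[SK18] U. Stemmer, H. Kaplan. Differentially private k-means with constant multiplicative error. *NeurIPS*, 2018.

[SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

[SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

[Vit96] R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

## A Proof of Theorem 1.2

We use three published results.

1. In every dimension, the Rademacher complexity of $\{\ell_C:C\in B^k\}$ on any $n\ge2$ points of $B$ is $O(\sqrt{k/n}\,\log^2n)$ [BLST23].
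2. Let $z=2$, $k\ge3$ and $n\ge c_0k$, where $c_0$ is an absolute constant. Even without privacy, the minimax excess risk is $\Omega(k^{-2/d}\sqrt{k/n})$ [BLL98, Theorem 1, rescaled to $B$].
3. Let $\varepsilon\le1$. Running an $(\varepsilon,\delta)$-DP algorithm on $n$ records drawn with replacement from a dataset of size $12n$ is $(\varepsilon,\delta)$-DP [BNSV15, Lemma 4.14].

**Upper bound.** The fixed centers of Section 5.4 have risk $O(k^{-z/d})$. Also, the expected empirical optimum per record is at most the population optimum. Hence
$$\mathrm{Risk}(n)\le\frac{\mathrm{Err}(n)}n+\sup_P\ \mathbb E\sup_C\Big(\mathbb E_{X\sim P}\,\ell_C(X)-\frac{\mathrm{cost}_D(C)}n\Big).$$
Theorem 1.1 bounds the first term. If $d>\ln k$, then $k^{-z/d}\ge e^{-2}$, and symmetrization with result 1 bounds the second.

If $2z\le d\le\ln k$, Dudley's entropy bound and Lemma 5.6 show that the second term is $O\big(n^{-1/2}\sum_jr_j\sqrt{H(r_j)}\big)$. We estimate this sum using (6). Since $d\ge2z$, each of the $O(\log k)$ terms with $r_j>r_*$ is $O(r_*\sqrt{k\ln k})$. The other terms sum to $O(r_*\sqrt{k\ln k})$. So the second term is $O(k^{-z/d}\sqrt{k/n}\,\log^{3/2}k)$.

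**The privacy term.** Apply a learner to the empirical distribution of a dataset of size $12n$. By result 3, $\mathrm{Err}(12n)\le12n\cdot\mathrm{Risk}(n)$. Theorem 5.1 then gives
$$\mathrm{Risk}(n)=\Omega\Big(k^{-z/d}\min\Big\{1,\frac{k\sqrt{d\,d_\delta}}{\varepsilon n}\Big\}\Big).$$
This proves the whole lower bound when $n<c_0k$.

**The statistical term.** For $z=2$, use result 2. For $z=1$, use the points $p_j$ and the scale $\sigma$ of Section 5.1, and put $\alpha=\frac12\sqrt{k/n}\le\frac12$.

Draw independent uniform signs $\xi_1,\dots,\xi_k$, and let $\nu_j(\pm e_1)=(1\pm\alpha\xi_j)/2$. Let $P$ be the law of $p_J+\sigma Y$, where $J$ is uniform on $[k]$ and $Y\sim\nu_J$. The optimal risk is at most $\sigma(1-\alpha)$. For every $c\in B$ we have $\int\|y-c\|\,d\nu_j\ge1-\alpha\xi_j\langle c,e_1\rangle$. By Lemma 5.2, the excess risk is therefore at least
$$\frac{\sigma\alpha}k\sum_j\big(1-\xi_j\langle\hat c_j,e_1\rangle\big).$$

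With the other signs fixed, the KL divergence between the two laws of the sample for $\xi_j=\pm1$ is
$$\frac nk\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{3n\alpha^2}k=\frac34.$$
Pinsker's inequality gives $\mathbb E[\xi_j\langle\hat c_j,e_1\rangle]\le\sqrt{3/8}<2/3$. The expected excess risk is thus at least $\sigma\alpha/3=\Omega(k^{-1/d}\sqrt{k/n})$. Taking the larger of the two lower bounds completes the proof. ∎
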